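# How Long Is the Optimal Price Cycle? A Limit Law for Gain-Seeking Demand with Long Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Chen and Hu (2016) prove that a skimming cycle is optimal, and bound its length, when gain-seeking consumers remember one price and ignore surcharges. We show that such conclusions fail when memory is long, and we determine what replaces them. We use their piecewise linear demand model and let the memory factor α tend to one, with an interest rate proportional to 1−α and a price cap that is slack in the long run. For all but a vanishing fraction of gain sensitivities, every optimal path converges to one cycle. This cycle is neither skimming nor penetrating, and its length has order 1/(1−α). The rescaled length has an explicit limit distribution, whose density is a normalized difference of two Planck-type densities. In this limit a more patient firm runs stochastically longer cycles. The mean of the limit law lies strictly between one and two times its myopic counterpart, and both constants are sharp.

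*Key words:* dynamic pricing, gain-seeking, reference price effects, cycle length, mode locking

## 1. Introduction

Consumers who buy a product repeatedly compare its price with a reference price formed from past observations. If demand reacts more strongly to a discount than to a surcharge of the same size, it is called gain-seeking. A constant price is then never optimal (Kopalle et al. 1996, Popescu and Wu 2007), so the firm needs a promotion calendar. A basic question is how long that calendar runs before it repeats.

Hu, Chen and Hu (2016) address this question for consumers who remember only the last price and do not react to surcharges. There the optimal cycle consists of one price increase followed by markdowns, and its length has a computable bound. With longer memory they find irregular behavior. In one of their examples, raising the memory factor α from 0.8 to 0.85 changes the length of the myopic cycle from 3 to 16. Their computations also suggest that optimal cycles can be far longer than myopic ones. Are long cycles exceptional or typical? How does their length grow with memory, and how much does foresight add?

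We answer these questions as α→1, assuming that the interest rate is a fixed multiple of 1−α and that the price cap is slack in the long run. The cycle length n is an erratic function of the demand parameters, so we study its distribution as the gain sensitivity ranges over an interval. We prove that (1−α)n has, locally in that parameter, the limit density

$$
f_{\mu,\nu}(y)=\frac{6}{\pi^2}\,\frac{y}{\mu^{-2}-\nu^{-2}}\left(\frac1{e^{\mu y}-1}-\frac1{e^{\nu y}-1}\right),\qquad y>0, \tag{1}
$$

where μ<ν are explicit. The myopic strategy obeys a law of the same form with ν=∞. Thus, in this regime, any bound on the optimal cycle length that is o(1/(1−α)) fails for a fraction of instances tending to one, and so does the optimality of skimming.

Subsequent pricing research has treated finite-horizon algorithms (Chen et al. 2017), demand learning (den Boer and Keskin 2022), and other ways of forming the reference price (Agrawal and Tang 2024, Baek et al. 2025). Lu et al. (2019) study period-adding bifurcations in pricing dynamics. We know of no earlier result on the order or distribution of the optimal cycle length under exponential smoothing with long memory.

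Our analysis draws on two literatures outside pricing. For piecewise affine contractions, the parameter intervals that give each period are known exactly (Bugeaud and Conze 1999, Janson and Öberg 2017, Laurent and Nogueira 2019). Our myopic law is a scaling limit of formulas of that kind, and we include it as a benchmark. Those formulas do not apply to the optimal strategy, whose map is not known explicitly.

We instead transform the firm's problem into a discounted relative of the Frenkel–Kontorova chain. Aubry (1983) solved an undiscounted, piecewise parabolic version of that chain. We borrow the exchange of tails from Aubry and Le Daeron (1983), and the idea of locating a periodic phase through the cost of a defect from Bak and Bruinsma (1982). Our chain has discounting and a stiffness that depends on the pricing decision, so it needs its own proof of global optimality.

Section 2 gives the model. Sections 3 and 4 treat the myopic and optimal strategies. Section 5 evaluates the formulas in an example, and Section 6 concludes. Proofs are in the Appendix.

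## 2. Model

We use the model of Hu et al. (2016). The firm charges $p_t\in[0,U]$, and the reference price follows $r_{t+1}=\alpha r_t+(1-\alpha)p_t$ from $r_0\in[0,U]$. The one-period profit is

$$
\Pi(r,p)=\max_{\sigma\in\{-,+\}}\Pi^\sigma(r,p),\qquad \Pi^\sigma(r,p)=p\,[\,b-ap+\eta^\sigma(r-p)\,],
$$

where $a,b>0$, $0\le\eta^-<\eta^+$ and $U\le b/(a+\eta^-)$. An optimal path maximizes $\sum_{t\ge0}\gamma^t\Pi(r_t,p_t)$. The myopic strategy maximizes the current profit.

A periodic path through n distinct reference prices is a *global cycle* if it is the only optimal path from each of its points, and every optimal path from every $r_0$ converges to a time shift of it. It has *type* (m,n) if m of its periods are surcharges, that is, $p_t>r_t$. A skimming cycle has m=1 and a penetrating cycle has m=n−1. We use the same terms for the paths of the myopic strategy.

Throughout, $\varepsilon=1-\alpha$ and

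$$
A_\pm=a+\eta^\pm,\qquad S=\sqrt{A_-A_+},\qquad \Delta=\tfrac14\big(\sqrt{A_+}-\sqrt{A_-}\big)^2,\qquad \rho=\frac{\sqrt{A_-}}{\sqrt{A_-}+\sqrt{A_+}} .
$$

We fix $a,b,\eta^-,U$ and let $\eta^+$ range over a compact interval $I\subset(\eta^-,\infty)$ of positive length. For $0<\mu<\nu\le\infty$, put

$$
W_{\mu,\nu}(y)=\frac{(e^{\mu y}-1)^{-1}-(e^{\nu y}-1)^{-1}}{\mu^{-2}-\nu^{-2}},
$$

so that $f_{\mu,\nu}(y)=(6/\pi^2)\,y\,W_{\mu,\nu}(y)$. This is a probability density, since $\int_0^\infty y\,(e^{\mu y}-1)^{-1}dy=\pi^2/(6\mu^2)$.

**Definition 1.** Let μ and ν be functions of $\eta^+$. A strategy has *limit law* $f_{\mu,\nu}$ on I if there are open sets $O_\varepsilon\subset I$ with the following properties as ε→0, where |·| denotes Lebesgue measure.

(i) $|I\setminus O_\varepsilon|\to0$.

(ii) For each $\eta^+\in O_\varepsilon$ there is a global cycle, and its type satisfies $m/n-\rho\to0$ uniformly on $O_\varepsilon$.

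(iii) For every interval $I'\subset I$ and every y>0,

$$
\big|\{\eta^+\in I'\cap O_\varepsilon:\ \varepsilon n\le y\}\big|\ \longrightarrow\ \int_{I'}\int_0^y f_{\mu,\nu}(s)\,ds\,d\eta^+ .
$$

## 3. Cycle Length of the Myopic Pricing Strategy

Let $R=b/(a+S)$ and suppose that $R/(2\rho)<U$. By Lemma 1 of Hu et al. (2016), the myopic price is then $(b+\eta^-r)/(2A_-)$ for $r\le R$ and $(b+\eta^+r)/(2A_+)$ for $r>R$. Define

$$
\mu_\infty=\frac{a+S}{2S}.
$$

**Proposition 1.** *If $R/(2\rho)<U$ on I, the myopic strategy has limit law $f_{\mu_\infty,\infty}$ on I.*

The proof introduces two notions that we use again for the optimal strategy. The first is a pattern of evenly spaced surcharges. For coprime m<n, let a phase $j\in\{0,\dots,n-1\}$ move by $j\mapsto j-m \bmod n$. The *(m,n)-pattern* uses mode − (a surcharge) when j<m and mode + (a discount) otherwise.

The second is an *admissible sequence*. This is a sequence of ε and coprime pairs (m,n) with

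$$
\varepsilon\to0,\qquad \varepsilon n\to y\in(0,\infty),\qquad m/n\to\rho(\eta_0),
$$

where $\eta_0$ is interior to I and $\rho(\eta_0)$ is irrational. Along such a sequence we take $\eta^+\to\eta_0$, and limiting constants are evaluated at $\eta_0$. The symbols O and o are uniform in time and over the paths considered.

We show that the (m,n)-pattern gives a global cycle on an interval of values of ρ whose length is about $\varepsilon^2W(y)$. These intervals are disjoint, and in the limit their lengths add up to the whole parameter range. Hence no other behavior has positive limiting measure.

## 4. Cycle Length of the Optimal Pricing Strategy

Fix δ>0 and let $\gamma=1/(1+\delta\varepsilon)$. Thus δ is the firm's interest rate divided by the consumers' rate of forgetting. Define

$$
\kappa=a-\Delta+\frac{\delta(a+S)}2,\qquad \bar r=\frac{b(1+\delta)}{2\kappa},\qquad p_H=\frac{\bar r}{2\rho},\qquad p_L=\frac{\bar r}{2(1-\rho)},\qquad L=p_H-p_L .
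$$

**Assumption 1.** *For all $\eta^+\in I$, we have κ>0 and $p_H<U$.*

Long-run prices turn out to be close to $p_H$ or $p_L$, so the assumption says that the cap is slack. It implies the hypothesis of Proposition 1, because $2(a-\Delta)<a+S$ gives $R<\bar r$. Let $0<\mu<\nu$ solve

$$
\nu-\mu=\delta,\qquad \mu\nu=\kappa/S. \tag{2}
$$

Our main result is the following.

**Proposition 2.** *Under Assumption 1, with $\alpha=1-\varepsilon$ and $\gamma=1/(1+\delta\varepsilon)$, the optimal strategy has limit law $f_{\mu,\nu}$ on I.*

A global cycle excludes every other optimal periodic path, and $0<\rho<1/2$. The limits on extending the results of Hu et al. (2016) follow at once.

**Corollary 1.** *In the setting of Proposition 2, consider the fraction of $\eta^+\in I$ for which some cycle of length at most N(α) is optimal. It tends to 0 if $(1-\alpha)N(\alpha)\to0$, and to 1 if $(1-\alpha)N(\alpha)\to\infty$. The fraction for which a high-low, skimming or penetrating cycle is optimal tends to 0.*

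We now describe the steps behind Proposition 2. The first removes a telescoping term from the profit, in the spirit of Spence and Starrett (1975).

**Lemma 1.** *For small ε there are $K_\pm,k_\pm,\kappa_\varepsilon,\bar r_\varepsilon$, smooth in $(\varepsilon,\eta^+)$ up to ε=0, with the following properties. At ε=0,*

$$
K_\pm=A_\pm,\quad \kappa_\varepsilon=\kappa,\quad \bar r_\varepsilon=\bar r,\quad k_-\bar r=(1-\rho)L,\quad k_+\bar r=-\rho L .
$$

*Put $x=(r-\bar r_\varepsilon)/\varepsilon$, $\lambda_\sigma=1+\varepsilon k_\sigma$ and $T_\sigma x=\lambda_\sigma x+k_\sigma\bar r_\varepsilon$. The firm's problem is equivalent to minimizing*

$$
C(x)=\sum_{t\ge0}\gamma^t\big[\kappa_\varepsilon\varepsilon^2x_t^2+K_{\sigma_t}e_t^2\big],\qquad e_t=x_{t+1}-T_{\sigma_t}x_t, \tag{3}
$$

*over states and modes, subject to $p_t=r_t+x_{t+1}-x_t\in[0,U]$.*

The map $T_\sigma$ multiplies r by $\lambda_\sigma$, so $T_-$ and $T_+$ commute. Mode − moves the state up and mode + moves it down. Define $\hat x$ by $T_-\hat x=-T_+\hat x$, and let $\ell=T_-\hat x$. Then $\ell\to L/2$ and $\hat x\to L(\rho-\frac12)$.

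Call paths *tame* if $|x_t|\le\ell+o(\varepsilon)$ and $e_t=o(\varepsilon)$. Their prices are within o(1) of $p_H$ or $p_L$, so they are feasible.

**Lemma 2.** *Along an admissible sequence, every optimal path is tame from some time on. It is tame from time 0 if $|x_0|\le\ell$.*

Next we construct the candidate cycle. Define θ by $\lambda_-^\theta\lambda_+^{1-\theta}=1$. As a function of $\eta^+$, θ converges to ρ in $C^1$, so it can replace $\eta^+$ as the parameter. Put

$$
g=\frac{L\mu\nu}{\mu+\nu},\qquad G=g\Big(1+\frac1{e^{\mu y}-1}+\frac1{e^{\nu y}-1}\Big),\qquad H=g\Big(\frac12+\frac1{e^{\nu y}-1}\Big).
$$

**Lemma 3.** *Along an admissible sequence, for $|\theta-m/n|\le\varepsilon$, the first-order conditions of (3) with the (m,n)-pattern have a unique n-periodic solution. Let $\xi_j$ be its state at phase j. Then:*

*(a) $\varepsilon\,d\xi_j/d\theta\to-\delta L/(\mu\nu)$.*

*(b) If $\theta-m/n=o(\varepsilon)$, then $\xi_j=L(j/n-\frac12)+o(1)$ and $e_t=o(\varepsilon)$.*

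*(c) The gaps $\xi_{j+1}-\xi_j$ lie between two positive multiples of ε, and $\xi_m-\xi_{m-1}=\varepsilon(G+o(1))$.*

The candidate is globally optimal when $\hat x$ lies far enough inside the gap between $\xi_{m-1}$ and $\xi_m$.

**Proposition 3.** *Let Assumption 1 hold and fix h>0. Along an admissible sequence, suppose that $\theta-m/n=o(\varepsilon)$ and*

$$
\min\{\hat x-\xi_{m-1},\ \xi_m-\hat x\}\ge\varepsilon(H+h). \tag{4}
$$

*Then, for small ε, the candidate is a global cycle of type (m,n).*

The margin H reflects foresight. The firm could reverse the order of a surcharge and a discount, and adjust its earlier and later prices to suit. Condition (4) makes every set of such reversals unprofitable. The part of the gap that remains is ε(G−2H), which produces the difference in (1).

Finally we compare the two strategies. Fix $\eta^+$, and let $Y_\delta$ and $Y_\infty$ have densities $f_{\mu,\nu}$ and $f_{\mu_\infty,\infty}$.

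**Proposition 4.** *On the range of δ where κ>0 and $p_H<U$, the variable $Y_\delta$ is stochastically decreasing in δ and converges in law to $Y_\infty$ as δ→∞. Moreover,*

$$
\mathbb E Y_\delta=\frac{12\zeta(3)}{\pi^2}\,\frac{\mu^2+\mu\nu+\nu^2}{\mu\nu(\mu+\nu)},\qquad \mathbb E Y_\infty=\frac{12\zeta(3)}{\pi^2\mu_\infty},\qquad 1<\frac{\mathbb EY_\delta}{\mathbb EY_\infty}<2 .
$$

*Neither bound on the ratio can be improved.*

## 5. Numerical Example

Hu et al. (2016) calibrate the model to canned tuna sales with b=581.96, a=569.39, $\eta^+=2671.2$, $\eta^-=0$ and U=1. Their values α=0.8 and γ=0.9 correspond to δ=5/9. Then $p_H\approx0.92$, so Assumption 1 holds near this instance.

We obtain ρ≈0.30, μ≈0.55, ν≈1.11 and $\mu_\infty\approx0.71$. The means of the limit laws correspond to about 3.1/(1−α) periods for the optimal strategy and 2.1/(1−α) for the myopic one. These figures describe nearby instances as α→1. They do not predict the cycle length of any single instance.

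## 6. Conclusion

With long memory, a proportional interest rate and a slack price cap, optimal prices typically converge to a cycle. Its length is of the order of the consumers' memory span and follows the law (1). Foresight lengthens cycles in distribution, but by a factor of less than two in the mean of the limit law.

We have not treated a binding cap or a fixed γ∈(0,1) as α→1, and we give no rate of convergence. The joint law of the myopic and optimal lengths in the same instance is also open.

## Appendix: Proofs of Lemmas and Propositions

### Two Auxiliary Lemmas

**Lemma 4 (averaging).** *Let εn→y∈(0,∞). Let matrices $M_t$ and vectors $u_t$ be bounded and n-periodic. Suppose that the sums of $\varepsilon(M_t-M)$ and of $\varepsilon(u_t-u)$ over at most n consecutive indices are o(1). Then, for n steps, solutions of*

$$
Y_{t+1}=Y_t+\varepsilon(M_tY_t+u_t)
$$

*follow $\dot Y=MY+u$ at times εt, with error $o(1)(1+|Y_0|)$. If M has real nonzero eigenvalues, there is a unique n-periodic solution, and it equals $-M^{-1}u+o(1)$.*

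*Proof.* By Gronwall's inequality, $Y_t=O(1+|Y_0|)$, and its increments are smaller by a factor ε. In the summed recursion, summation by parts therefore replaces $(M_t,u_t)$ by (M,u) with error $o(1)(1+|Y_0|)$. A second use of Gronwall's inequality gives the first claim. Consequently the affine n-step map from any starting index converges to the time-y flow, whose linear part does not have eigenvalue 1. Its fixed point gives the second claim. ∎

Any k consecutive periods of the (m,n)-pattern contain km/n+O(1) surcharges. Lemma 4 thus applies to coefficients that depend only on the mode, averaged with weights ρ and 1−ρ.

**Lemma 5 (counting).** *Let $\theta\to\rho$ in $C^1(I)$. Suppose that along every admissible sequence there is an interval of θ, within O(ε) of m/n and of length at least $\varepsilon^2(W_{\mu,\nu}(y)-o(1))$, on which a global cycle of type (m,n) exists. Then the limit law is $f_{\mu,\nu}$.*

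*Proof.* Let $E_{m,n}$ be the interior of the set of parameters that have a global cycle of type (m,n) and satisfy $|\theta-m/n|<\sqrt\varepsilon$. These sets are disjoint. Let $O_\varepsilon$ be their union over coprime pairs.

Coprime pairs have density $6/\pi^2$ in dilated plane regions. Hence the measure with mass $\varepsilon^2$ at each point $(m/n,\varepsilon n)$ converges vaguely to $(6/\pi^2)\,y\,d\theta\,dy$.

We use Fatou's lemma for varying measures (Serfozo 1982): if $\pi_k\to\pi$ vaguely and $F_k\ge0$, then

$$
\liminf_k\int F_k\,d\pi_k\ge\int\liminf_{k\to\infty,\,z'\to z}F_k(z')\,\pi(dz).
$$

Let ψ≥0 be continuous with compact support in the interior of $\rho(I)\times(0,\infty)$. Apply the inequality to the function equal to $\varepsilon^{-2}\int_{E_{m,n}}\psi(\theta,\varepsilon n)\,d\theta$ at $(m/n,\varepsilon n)$ and to +∞ elsewhere. Since almost every θ is irrational,

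$$
\liminf_{\varepsilon\to0}\int_{O_\varepsilon}\psi(\theta,\varepsilon n)\,d\theta\ \ge\ \iint\psi\,f_{\mu,\nu}\,dy\,d\theta .
$$

Change variables back to $\eta^+$. The measures on the left have mass at most |I|, and the measure on the right has mass exactly |I|. The lower bound therefore forces $|O_\varepsilon|\to|I|$ and weak convergence. This gives (i)–(iii). ∎

### Proof of Proposition 1

In the variable $x=(r-R)/\varepsilon$, the myopic map is $F_-$ for x≤0 and $F_+$ for x>0, where

$$
F_\sigma(x)=(1-\varepsilon\mu_\sigma)x+d_\sigma,\qquad \mu_\sigma=\frac{a+A_\sigma}{2A_\sigma},\qquad d_\sigma=\frac{(S-A_\sigma)R}{2A_\sigma}.
$$

With $L_0=d_--d_+$, direct calculation gives

$$
\rho d_-+(1-\rho)d_+=0,\qquad \rho\mu_-+(1-\rho)\mu_+=\mu_\infty,\qquad F_-F_+-F_+F_-=\varepsilon L_0\mu_\infty. \tag{5}
$$

Take θ=ρ, and let $\xi_j$ be the periodic solution obtained by applying the maps in the (m,n)-pattern.

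At ρ=m/n, the difference $\xi_j-L_0j/n$ obeys a recursion that contracts at a rate of order ε and has forcing O(ε). Hence $\xi_j=O(1)$. Now differentiate the recursion in ρ. By the first identity in (5), the average derivative of $d_\sigma$ tends to $-L_0$. Lemma 4 gives $\varepsilon\,d\xi_j/d\rho\to-L_0/\mu_\infty$ as long as ξ is bounded. This estimate keeps ξ bounded for $\rho-m/n=O(\varepsilon)$.

Compare the solutions started at phases m−1 and m. They use modes (−,+) and (+,−), and then agree in mode for n−2 periods, passing through every pair of adjacent phases. By the last identity in (5) and periodicity, all gaps $\xi_{j+1}-\xi_j$ are positive and

$$
\xi_m-\xi_{m-1}=(1+o(1))\,\frac{\varepsilon L_0\mu_\infty}{e^{\mu_\infty y}-1}.
$$

So $\xi_{m-1}<0<\xi_m$ on an interval of ρ that is within O(ε) of m/n and has length $(1+o(1))\varepsilon^2W_{\mu_\infty,\infty}(y)$. On this interval ξ is an orbit of the myopic map.

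It remains to show that ξ attracts every path. A point $x\in[\xi_{m-1},0]$ lies in $[\xi_{n-m-1},\xi_{n-m}]$ after two steps, because $F_+F_-x<F_-F_+\xi_m$. It therefore uses the same modes as $\xi_{m-1}$ and returns to $[\xi_{m-1},0]$ after n steps, with its distance to $\xi_{m-1}$ contracted. The interval $(0,\xi_m]$ is symmetric. Every path enters $(d_+,d_-]$. That interval is covered by the gaps and the images of these two half-gaps, so every path reaches one of the half-gaps. Lemma 5 completes the proof. ∎

### Proof of Lemma 1

By the implicit function theorem there is a smooth $c=c(\varepsilon,\eta^+)$, equal to a+S at ε=0, such that

$$
c(1-\varepsilon/2)-a=\sqrt{K_-K_+},\qquad\text{where } K_\sigma=A_\sigma-c\varepsilon/2 .
$$

Put $k_\sigma=(\sqrt{K_-K_+}-K_\sigma)/(2K_\sigma)$. Then $K_\sigma k_\sigma^2$ equals $\Delta_\varepsilon=\frac14(\sqrt{K_+}-\sqrt{K_-})^2$ for both modes. Let $\Psi(r)=br-cr^2/2$ and z=p−r. Expanding both sides verifies that

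$$
\Pi^\sigma(r,p)=\frac{\Psi(r+\varepsilon z)-\Psi(r)}{\varepsilon}+br-(a-\Delta_\varepsilon)r^2-K_\sigma(z-k_\sigma r)^2 .
$$

The discounted sum of the first term is $\delta\sum_t\gamma^t\Psi(r_t)$ plus a function of $r_0$. Set $\kappa_\varepsilon=a-\Delta_\varepsilon+\delta c/2$ and $\bar r_\varepsilon=b(1+\delta)/(2\kappa_\varepsilon)$, and complete the square in $r_t$. Since $z_t=x_{t+1}-x_t$, we obtain (3). The values at ε=0 follow by substitution. ∎

### Four Ways to Modify a Path

Write $K_t,\lambda_t,T_t$ for the quantities of mode $\sigma_t$, and put $\tau_t=K_te_t$. Let J(x) be the optimal cost from x. It is continuous, because the firm's value function is.

*Moving one state.* Where prices are interior, an optimal path satisfies, for t≥1,

$$
(1+\delta\varepsilon)\tau_{t-1}=\lambda_t\tau_t-\kappa_\varepsilon\varepsilon^2x_t. \tag{6}
$$

*Moving all states.* Let x be bounded and satisfy (6), and let ζ be bounded with $\zeta_0=0$. If the modes are kept, the linear terms cancel and

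$$
C(x+\zeta)-C(x)=\mathcal Q(\zeta):=\sum_t\gamma^t\big[\kappa_\varepsilon\varepsilon^2\zeta_t^2+K_t(\zeta_{t+1}-\lambda_t\zeta_t)^2\big]. \tag{7}
$$

*Exchanging tails.* Let x and x′ use the same mode at time t. Exchanging their tails from t+1 onward changes their total cost by

$$
2\gamma^tK_t\lambda_t\,(x_t-x'_t)(x_{t+1}-x'_{t+1}). \tag{8}
$$

If this is nonpositive, the two new values of $e_t$ lie between the old ones, so tameness is preserved.

*Reversing two modes.* Let $Q_\sigma(x,z)$ be the least cost of two periods leading from x to z with modes (σ,−σ), ignoring price constraints. Put $e=z-T_-T_+x$. If εx=o(1) and e=O(ε), we claim that

$$
Q_+(x,z)-Q_-(x,z)=-(2\kappa L+o(1))\,\varepsilon^2(x-\hat x)+O(\varepsilon^2|e|+\varepsilon^4). \tag{9}
$$

Write the middle state as $T_\sigma x+v$, and put $B=\gamma\kappa_\varepsilon\varepsilon^2$. Apart from a common term, we minimize

$$
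K_\sigma v^2+\gamma K_{-\sigma}(e-\lambda_{-\sigma}v)^2+B(T_\sigma x+v)^2 .
$$

With $N_\sigma=K_\sigma+\gamma K_{-\sigma}\lambda_{-\sigma}^2=K_-+K_++O(\varepsilon)$, the minimum is

$$
\frac{\gamma K_-K_+}{N_\sigma}e^2+\frac{N_\sigma B}{N_\sigma+B}\Big(T_\sigma x+\frac{\gamma K_{-\sigma}\lambda_{-\sigma}}{N_\sigma}e\Big)^2 .
$$

Hence

$$
Q_+-Q_-=B\big[(T_+x)^2-(T_-x)^2\big]+O\big(\varepsilon e^2+\varepsilon^2|e|(1+|x|)+\varepsilon^4(1+x^2)\big).
$$

Now $T_-x-T_+x=L+o(1)$ and $T_-x+T_+x=(\lambda_-+\lambda_+)(x-\hat x)$. The error terms that grow with x are absorbed by $o(1)\varepsilon^2(x-\hat x)$, which proves (9). The minimizer is $v=O(|e|+\varepsilon^2(1+|x|))$, so it is feasible.

### Proof of Lemma 2

Every feasible step satisfies $|x_{t+1}-x_t|\le U$. The *greedy path* applies $T_-$ when x≤0 and $T_+$ when x>0. It is feasible by Assumption 1, it has $e_t=0$, and it never increases $\max\{|x|,U\}$.

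**Step 1: every optimal path visits [−2U,2U].** Otherwise let $d=\inf_t|x_t|\ge2U$, and choose z with |z|=d in the closure of the path. By continuity, $J(z)\ge\kappa_\varepsilon\varepsilon^2d^2/(1-\gamma)$. The greedy path from z costs strictly less, unless z corresponds to r=0. In that case $r_t=0$ for all t, since the path cannot jump across [−2U,2U]. Such a path earns nothing and is not optimal.

**Step 2: if $|x_0|\le2U$, then $e_t=O(\varepsilon)$.** Let $J_0=\kappa_\varepsilon\varepsilon^2U^2/(1-\gamma)$, which has order ε. The greedy path gives $J(x)\le J_0+O(\varepsilon^2)\le2J_0$ for |x|≤3U.

By induction, $J(x_t)\le2J_0$ for all t. Indeed, if $|x_t|\le2U$, then $|x_{t+1}|\le3U$. If $|x_t|>2U$, then

$$
\gamma J(x_{t+1})\le2J_0-4(1-\gamma)J_0\le2\gamma J_0 .
$$

It follows that $\varepsilon x_t$ and $e_t$ are $O(\sqrt\varepsilon)$. Prices are therefore interior, and (6) holds.

Let $N=\lfloor1/\varepsilon\rfloor$. Iterating (6) gives, for 0≤j≤N,

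$$
|\tau_t|=O\Big(|\tau_{t+j}|+\varepsilon^2\sum_{i=0}^N|x_{t+i}|\Big).
$$

Square, average over j, and apply the Cauchy–Schwarz inequality. Since $\gamma^N\ge e^{-\delta}$, this yields $\tau_t^2=O(\varepsilon J(x_t))=O(\varepsilon^2)$.

**Step 3: the range of the path.** Each step equals $(1-\rho)L+o(1)$ or $-\rho L+o(1)$, so both modes occur infinitely often. Let $\bar e=\sup_t|e_t|$. If the modes at (t,t+1) are (−,+), optimality requires $Q_+\ge Q_-$ at $(x_t,x_{t+2})$. By (9), the peak $x_{t+1}$ is at most $\ell+O(\bar e+\varepsilon^2)$. Troughs are symmetric. Therefore

$$
|x_t|\le\ell+O(\bar e+\varepsilon^2) \tag{10}
$$

from the first turning point on, and from time 0 if $|x_0|\le\ell$. Restart the clock so that (10) holds for all t.

**Step 4: $e_t=o(\varepsilon)$.** For fixed j we have $x_{t+j}\equiv x_t-j\rho L+o(1)\pmod L$, and $|x_t|\le L/2+o(1)$. An irrational rotation equidistributes uniformly in its starting point. So, for fixed N, the average of N consecutive states has absolute value at most $\beta_N+o(1)$, where $\beta_N\to0$.

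Summing the steps gives $\sum_{i<j}k_{\sigma_{t+i}}=O(1+j\varepsilon)$. Hence $\prod_{i<j}\lambda_{t+i}=\exp O(\varepsilon+j\varepsilon^2)$, and we can solve (6) forward:

$$
\tau_{t-1}=-\kappa_\varepsilon\varepsilon^2\sum_{j\ge0}w_jx_{t+j},\qquad w_j=\gamma^{j+1}\prod_{i<j}\lambda_{t+i}.
$$

Here $\sum_jw_j=O(1/\varepsilon)$ and $w_{j+1}/w_j=1+O(\varepsilon)$. Summing in blocks of length N gives $|\tau_{t-1}|\le O(\varepsilon)(\beta_N+o(1))$. Since N is arbitrary, $\bar e=o(\varepsilon)$. Repeating Step 3 finishes the proof. ∎

### Proof of Lemma 3

With $\chi_t=\tau_{t-1}/\varepsilon$, the first-order conditions become

$$
\chi_{t+1}=\frac{(1+\delta\varepsilon)\chi_t+\kappa_\varepsilon\varepsilon x_t}{\lambda_t},\qquad x_{t+1}=T_tx_t+\frac{\varepsilon\chi_{t+1}}{K_t}. \tag{11}
$$

Write this as $Y_{t+1}=\Phi_{\sigma_t}(Y_t)$ for Y=(x,χ). Along the pattern, $k_\sigma$ has limiting average 0, and $1/K_\sigma$ has limiting average $\rho/A_-+(1-\rho)/A_+=1/S$. The linear part of (11) therefore satisfies Lemma 4 with

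$$
M=\begin{pmatrix}0&1/S\\ \kappa&\delta\end{pmatrix}.
$$

By (2), the eigenvalues of M are −μ and ν. So the periodic solution exists, is unique, and is smooth in θ.

*Parts (a) and (b).* At θ=m/n, the reference prices $(\bar r_\varepsilon-\varepsilon\ell)(\lambda_-/\lambda_+)^{j/n}$ follow the pattern with $e_t=0$. Their states are $s_j=L(j/n-\frac12)+o(1)$. The difference Y−(s,0) satisfies the recursion of Lemma 4 with $u_t=(0,\kappa s_{j_t})+o(1)$, where $j_t$ is the phase. This forcing averages to zero by equidistribution, as in Step 4 above. Hence Y=(s,0)+o(1) at θ=m/n.

Now differentiate (11) in θ. While Y is bounded, $\varepsilon\,dY/d\theta$ satisfies the same recursion with

$$
u_t=\big(\partial_\theta(k_{\sigma_t}\bar r_\varepsilon),\,0\big)+O(\varepsilon).
$$

Differentiating the identity $\rho k_-\bar r+(1-\rho)k_+\bar r=0$, valid at ε=0, shows that the limiting average is u=(−L,0). Thus

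$$
\varepsilon\,dY/d\theta\to-M^{-1}u=(-\delta SL/\kappa,\ SL).
$$

This estimate keeps Y bounded throughout $|\theta-m/n|\le\varepsilon$. It gives (a), and integrating it gives (b).

*Part (c).* Let Y and Y′ be the periodic solution started at phases m−1 and m, and put $X_t=(Y'_t-Y_t)/\varepsilon$. Since the $T_\sigma$ commute, (11) gives, for bounded Y,

$$
\Phi_-\Phi_+(Y)-\Phi_+\Phi_-(Y)=(0,-\kappa L\varepsilon)+o(\varepsilon).
$$

Hence $X_2=(\mathrm{Id}+O(\varepsilon))X_0+(0,-\kappa L)+o(1)$. From time 2 to time n, X follows the linear part of (11), and $X_n=X_0$. By Lemma 4,

$$
X_t=e^{\varepsilon tM}(\mathrm{Id}-e^{yM})^{-1}(0,-\kappa L)+o(1),\qquad 2\le t\le n .
$$

At s=εt, the first coordinate of the main term is

$$
Z(s)=g\Big[\frac{e^{-\mu s}}{1-e^{-\mu y}}+\frac{e^{-\nu(y-s)}}{1-e^{-\nu y}}\Big].
$$

To check this, note that $(Z,S\dot Z)$ solves $\dot Y=MY$, that Z(0)=Z(y)=G, and that $S\dot Z(0)-S\dot Z(y)=-Sg(\mu+\nu)=-\kappa L$. The function Z is positive on [0,y], and the times 2,…,n run through all pairs of adjacent phases. ∎

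### Proof of Proposition 3

By Lemma 3 and (4), the candidate is tame. Its points lie inside [−ℓ,ℓ], at distances at least of order ε from one another, from $\hat x$, and from ±ℓ.

Glue the endpoints of [−ℓ,ℓ] to form a circle, treating states just outside the interval as lying at the seam. The map equal to $T_-$ left of $\hat x$ and to $T_+$ right of $\hat x$ is an orientation-preserving homeomorphism of this circle, with slopes 1+O(ε). A tame path must use the mode of this map unless it is within o(ε) of $\hat x$. In all cases it follows the map up to o(ε) per step.

The points $\xi_j$ cut the circle into n closed *cells*. The *critical cell* is $[\xi_{m-1},\xi_m]$. A *corridor* is the sequence of cells between two copies of the candidate started at cyclically adjacent phases. These two paths are its *walls*. A tame path can reach or cross a wall at time t+1 only if it is within o(ε) of that wall at time t. It then uses the same mode as the wall at time t.

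**Step 1: a tame path that starts on a wall and stays in a corridor costs at least as much as that wall.**

Let x be the path and $\bar x$ the wall. We treat the left wall. The argument for the right wall is the same with the sign of ζ reversed.

Let $t_k=t_0+kn$, with $0\le t_0<n$, be the times at which the corridor is at the critical cell. The wall uses modes (−,+) at $(t_k,t_k+1)$. The path has the same modes as the wall, except that it uses (+,−) there for k in some set $\mathcal S\subset\{0,1,\dots\}$.

Replace each reversed pair by the cheapest (−,+) passage between the same endpoints, and write the resulting path as $\bar x+\zeta$. Extend ζ by zero to negative times, and put $z_k=\zeta_{t_k}/\varepsilon$. By (7), (9) and (4),

$$
C(x)-C(\bar x)\ \ge\ \mathcal Q(\zeta)-2\kappa L\varepsilon^3\sum_{k\in\mathcal S}\gamma^{t_k}\big(z_k-H-h/2\big). \tag{12}
$$

Define $y_\varepsilon$ by $e^{-\delta y_\varepsilon}=\gamma^n$, so that $y_\varepsilon\to y$, and put $s_k=ky_\varepsilon$. Let

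$$
\mathcal E(Z)=\int_{\mathbb R}e^{-\delta s}(\kappa Z^2+S\dot Z^2)\,ds,
$$

and let Z minimize this integral on each $[s_k,s_{k+1}]$ subject to $Z(s_k)=z_k$ for all k. We claim that

$$
\mathcal Q(\zeta)\ge(1-o(1))\,\varepsilon^3\gamma^{t_0}\mathcal E(Z). \tag{13}
$$

Consider one block of n terms of $\mathcal Q$, with end values εz and εz′ and discounting measured from its start. Its minimizer, divided by ε, solves the linear part of (11). Summation by parts shows that the minimum is $\varepsilon^3(\gamma^{n-1}\chi_nz'-\gamma^{-1}\chi_0z)$.

The transfer matrix of the block tends to $e^{yM}$, whose upper right entry is nonzero. So $\chi_0$ and $\chi_n$ are linear in (z,z′) with convergent coefficients. The form in parentheses therefore converges to $[e^{-\delta s}S\dot ZZ]_0^y$, which is the minimum of the integral over [0,y] with these end values. That limit is positive definite, so the error is multiplicative. Summing over blocks proves (13).

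Next let $\Gamma(s)=ge^{-\mu s}$ for s≥0 and $\Gamma(s)=ge^{\nu s}$ for s≤0, and put $Z^*(s)=\sum_{k\in\mathcal S}\Gamma(s-s_k)$. Integration by parts gives, for the bilinear form of $\mathcal E$,

$$
\mathcal E(Z^*,Z)=\kappa L\sum_{k\in\mathcal S}e^{-\delta s_k}Z(s_k).
$$

The same identity holds with $Z^*$ in place of Z. The quantity $e^{-\delta s_k}\Gamma(s_k-s_l)$ is symmetric in k and l. Grouping each pair by its earlier index gives

$$
\mathcal E(Z^*)\le\kappa Lg\Big(1+\frac{2}{e^{\nu y_\varepsilon}-1}\Big)\sum_{k\in\mathcal S}e^{-\delta s_k}=2\kappa L(H+o(1))\sum_{k\in\mathcal S}e^{-\delta s_k}.
$$

Finally, $2\mathcal E(Z^*,Z)\le(1-o(1))\mathcal E(Z)+(1+o(1))\mathcal E(Z^*)$, with the first factor chosen as in (13). Substituting in (12),

$$
C(x)-C(\bar x)\ge2\kappa L\varepsilon^3\big(h/2-o(1)\big)\sum_{k\in\mathcal S}\gamma^{t_k}\ge0 .
$$

**Step 2: the candidate is optimal from each of its points.**

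Let D≥0 be the largest value of $C(\bar x)-J(\bar x_0)$ over the n shifts $\bar x$ of the candidate. Choose a shift attaining D, and let x be optimal from $\bar x_0$. By Lemma 2, x is tame. So $x_0$ and $x_1$ lie in one of the two corridors bordered by $\bar x$.

If x stays in that corridor, Step 1 gives D=0. Otherwise x first leaves it between times t≥1 and t+1, across a wall $\tilde x$. Exchange the tails of x and $\tilde x$ there. By (8), the total cost does not rise.

One new path starts at $\bar x_0$ and stays in the corridor, so it costs at least $C(\bar x)$. The other agrees with $\tilde x$ through time t, so it costs at least $C(\tilde x)-\gamma^tD$. Hence $C(x)\ge C(\bar x)-\gamma^tD$. This says $D\le\gamma^tD$, so D=0.

The candidate is also the only optimal path from $\xi_j$. Any optimal path from $\xi_j$ can be preceded by the candidate's previous step and remain optimal. Its mode at $\xi_j$ is forced by tameness, and (6) then determines its next state. Induction gives the claim.

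**Step 3: optimal paths do not cross.**

Let x and x′ be tame optimal paths with the same mode at time t and $x_t<x'_t$. We claim that $x_{t+1}<x'_{t+1}$. The opposite strict inequality would make (8) negative. In the case of equality, we may give both paths the same optimal tail. Then (6) at t+1 gives $e_t=e'_t$, and hence $x_t=x'_t$, a contradiction.

The walls are optimal by Step 2. So a tame optimal path either follows the candidate or stays in the interior of one corridor.

**Step 4: a tame optimal path eventually keeps a distance of order ε from $\hat x$.**

Suppose that t>1/ε and $|x_t-\hat x|\le\varepsilon$, and that the modes at (t,t+1) are (−,+). For a small constant c>0, add the perturbation $\zeta_{t+i}=c\varepsilon\max\{1-\varepsilon|i|,0\}$ and then reverse these two modes. By (7) and (9), the cost changes by at most

$$
\gamma^t\big[O(c^2)\varepsilon^3-2\kappa L\varepsilon^2(x_t+c\varepsilon-\hat x)+o(\varepsilon^3)\big].
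$$

Optimality forces $\hat x-x_t\ge c\varepsilon/2$ when c is small enough. The case (+,−) is symmetric. The seam is reached only from near $\hat x$, so the path also keeps a distance of order ε from the seam.

**Step 5: convergence.**

Take any optimal path x. By Lemma 2 and Steps 3 and 4, we may discard an initial segment so that x is tame, stays in one corridor, and keeps a distance c′ε from $\hat x$ and the seam, for some constant c′>0.

The shifted path $x'_t=x_{t+n}$ is optimal and lies in the same corridor. Once the two paths differ, their order within the corridor never changes. If they are less than c′ε/2 apart, they use the same mode and Step 3 applies. If they are farther apart, a change of o(ε) in their separation cannot reverse their order.

The successive visits of x to the critical cell are therefore eventually monotone, and so eventually lie on one side of $\hat x$. From then on, x has the modes of one wall. Its difference from that wall is a bounded solution of the linear part of (11). The n-step matrix is close to $e^{yM}$, so it has one eigenvalue inside the unit circle and one outside. Every bounded solution thus tends to zero. ∎

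### Proof of Proposition 2

Take an admissible sequence and a small h>0. At θ=m/n, Lemma 3(b) gives $\xi_m-\hat x=o(1)$. Since $d\hat x/d\theta=O(1)$, parts (a) and (c) show that (4) holds on an interval of θ within o(ε) of m/n, whose length is

$$
(1+o(1))\,\varepsilon^2\,\frac{\mu\nu}{\delta L}\,(G-2H-2h).
$$

By Proposition 3, a global cycle of type (m,n) exists throughout this interval for small ε. Since δ=ν−μ,

$$
\frac{\mu\nu}{\delta L}(G-2H)=\frac{\mu^2\nu^2}{\nu^2-\mu^2}\Big(\frac1{e^{\mu y}-1}-\frac1{e^{\nu y}-1}\Big)=W_{\mu,\nu}(y).
$$

Let h→0 and apply Lemma 5. ∎

### Proof of Proposition 4

Put $c_0=(a-\Delta)/S$. Then (2) reads $\mu(\mu+\delta)=c_0+\delta\mu_\infty$. Since $c_0<a/S\le\mu_\infty^2$, we have $\mu<\mu_\infty<1$. Also $d\mu/d\delta=(\mu_\infty-\mu)/(2\mu+\delta)>0$. So μ increases to $\mu_\infty$ and ν increases to ∞.

We have

$$
\frac1{e^{\mu y}-1}-\frac1{e^{\nu y}-1}=\int_\mu^\nu\frac{ye^{sy}}{(e^{sy}-1)^2}\,ds .
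$$

Hence $f_{\mu,\nu}$ is the density of $E\sqrt\Xi$, where E has density $(3/\pi^2)z^2e^z/(e^z-1)^2$ and Ξ is independent of E and uniform on $[\nu^{-2},\mu^{-2}]$. Both endpoints decrease strictly in δ. This gives the stochastic order, the convergence in law, and the lower bound 1, which is approached as δ→∞. The means follow from $\int_0^\infty y^2(e^{\mu y}-1)^{-1}dy=2\zeta(3)/\mu^3$.

For the upper bound we consider two cases.

*Case μ≤2/3.* The inequality $p_H<U\le b/A_-$ gives

$$
\mu\nu=\frac\kappa S>\frac{(1+\delta)(A_-+S)}{4S}\ge\frac{(1+\delta)\mu_\infty}2 .
$$

So the ratio of the means is less than $2(\mu^2+\mu\nu+\nu^2)/[(1+\delta)(\mu+\nu)]$. This is at most 2 exactly when $\mu(2\mu-1)\le\nu(1-\mu)$, which holds because μ≤2/3 and ν>μ.

*Case μ>2/3.* The ratio is less than $3\mu_\infty/(2\mu)$, so it suffices to show that $\mu\ge3\mu_\infty/4$. This is immediate if $\mu_\infty\le8/9$. Otherwise a/S>7/9, so $\beta=\sqrt{A_+/A_-}<9/7$ and $\Delta/S=(\beta-1)^2/(4\beta)<1/63$. Then $\mu^2>c_0>7/9-1/63>9/16$, which gives μ>3/4.

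For sharpness, take a=b=U=1, $\eta^-=0$, $A_+=\beta^2$ and δ=β. Then $\kappa=(\beta+1)(\beta+3)/4$ and $p_H=(\beta+1)/(\beta+3)<1$. As β→∞, we have μ→1/4, ν→∞ and $\mu_\infty\to1/2$, so the ratio tends to 2. ∎

## References

Agrawal, S., W. Tang. 2024. Dynamic pricing and learning with long-term reference effects. arXiv:2402.12562.

Aubry, S. 1983. Exact models with a complete Devil's staircase. *Journal of Physics C* **16** 2497–2508.

Aubry, S., P. Y. Le Daeron. 1983. The discrete Frenkel–Kontorova model and its extensions I. *Physica D* **8** 381–422.

Baek, J., W. Ma, D. Mitrofanov. 2025. Personalized promotions in practice: Dynamic allocation and reference effects. arXiv:2512.23781.

Bak, P., R. Bruinsma. 1982. One-dimensional Ising model and the complete devil's staircase. *Physical Review Letters* **49** 249–251.

Bugeaud, Y., J.-P. Conze. 1999. Calcul de la dynamique de transformations linéaires contractantes mod 1 et arbre de Farey. *Acta Arithmetica* **88** 201–218.

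Chen, X., P. Hu, Z. Hu. 2017. Efficient algorithms for the dynamic pricing problem with reference price effect. *Management Science* **63**(12) 4389–4408.

den Boer, A. V., N. B. Keskin. 2022. Dynamic pricing with demand learning and reference effects. *Management Science* **68**(10) 7112–7130.

Hu, Z., X. Chen, P. Hu. 2016. Dynamic pricing with gain-seeking reference price effects. *Operations Research* **64**(1) 150–157.

Janson, S., A. Öberg. 2017. A piecewise contractive dynamical system and election methods. arXiv:1709.06398.

Kopalle, P. K., A. G. Rao, J. L. Assunção. 1996. Asymmetric reference price effects and dynamic pricing policies. *Marketing Science* **15**(1) 60–85.

Laurent, M., A. Nogueira. 2019. Dynamics of 2-interval piecewise affine maps and Hecke–Mahler series. arXiv:1907.08655.

Lu, S., S. Oberst, G. Zhang, Z. Luo. 2019. Period adding bifurcations in dynamic pricing processes. IEEE conference paper.

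Popescu, I., Y. Wu. 2007. Dynamic pricing strategies with reference effects. *Operations Research* **55**(3) 413–429.

Serfozo, R. 1982. Convergence of Lebesgue integrals with varying measures. *Sankhyā A* **44** 380–402.

Spence, M., D. Starrett. 1975. Most rapid approach paths in accumulation problems. *International Economic Review* **16** 388–403.
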